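\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\bl}{\bar{\lambda}}
\allowdisplaybreaks

\title{Tight Sample and Time Bounds for Learning\\
High-dimensional Polytopes in Noisy Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of learning an arbitrary convex polytope in $\R^K$ with polynomially many facets from uniform samples corrupted by Gaussian noise. At every fixed signal-to-noise ratio (SNR), reaching a small constant error in total variation (TV) distance takes $\exp(K^{2/3+o(1)})$ samples, and we give an algorithm whose \emph{running time} meets this bound. For centrally symmetric polytopes, both complexities are $\exp(K^{1/2+o(1)})$. More generally, a polytope with $m$ facets can be learned to error $\eps$ from $\mathrm{poly}(m/\eps)\exp\big(\widetilde{\mathcal O}((K/(\eps\,\SNR))^{2/3})\big)$ samples, even if the noise variance is unknown. This exponent is optimal up to logarithmic factors whenever $1/(\eps\sqrt K)\le\SNR\le(K/\eps)^{1/4}$. We also show that the transition to polynomial sample complexity occurs at $\SNR=K^{1+o(1)}$. The upper bounds use the fact that the signal lies on one side of each facet, which allows facets to be located far below the resolution of Fourier inversion. The lower bound comes from a hyperplane section of a product of regular polygons.
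\end{abstract}

\noindent\textbf{Keywords:} Sample Complexity, High-dimensional Polytopes, Gaussian Deconvolution, Sum of Squares, Total Variation Distance

\section{Introduction}

Data that obey unknown linear constraints fill a convex polytope, and in most applications they are measured with error. The best understood case is the simplex, which models mixtures of $K+1$ sources in spectral unmixing and in computational biology. \citet{saberi2023,saberi2025} asked how much Gaussian noise adds to the cost of learning it. They state a sample bound in which noise contributes a factor $e^{\mathcal O(K/\SNR^2)}$, infer a transition at $\SNR\approx\sqrt K$, and suggest that their Fourier method may recover other structured families from noise.

We study this question for all polytopes. The observations are
\begin{equation}\label{eq:model}
y_i=x_i+z_i,\qquad i=1,\dots,n,
\end{equation}
where the $x_i$ are uniform in an unknown polytope $P\subset\R^K$ with at most $m$ facets, $z_i\sim\mathcal N(0,\sigma^2I)$, and all these vectors are independent. Without noise, polynomially many samples suffice \citep{goyal2009}. With noise the problem is delicate. For a body with identity covariance, moving every facet by $1/K$ can change the volume by a constant factor. The facets must therefore be located to within $1/K$, while the noise has constant size in every direction. Fourier inversion at this resolution amplifies errors by $e^{\Omega(K^2)}$.

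\textbf{Our Results}: The true cost is subexponential in the dimension, and it is the same for samples and for time.

\begin{theorem}[Main Result]\label{thm:main}
Fix a sufficiently small $\eps>0$, a constant lower bound on the SNR, and $m=K^a$ for a constant $a\ge3$. When $\sigma$ is known, the sample complexity and the time complexity of learning polytopes with at most $m$ facets to TV distance $\eps$ are both
$$
\exp\big(K^{2/3+o(1)}\big).
$$
For centrally symmetric polytopes, both are $\exp(K^{1/2+o(1)})$.
\end{theorem}

The lower bounds are information-theoretic, so no complexity assumption is involved. The algorithm returns an explicit convex body. A second estimator, for which we make no claim about running time, returns a polytope and does not need $\sigma$. Its sample size has exponent $(K/(\eps\,\SNR))^{2/3}$ up to logarithmic factors, which we match for $1/(\eps\sqrt K)\le\SNR\le(K/\eps)^{1/4}$. Outside this range our exponents do not match. They do, however, locate the threshold for polynomial sample complexity, which for polytopes is $\SNR=K^{1+o(1)}$ and not $\sqrt K$.

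\subsection{Related Work}

Earlier work falls into two groups: high-dimensional results for special shapes or clean data, and deconvolution results for general shapes.

In the first group, \citet{frieze1996} learned parallelepipeds in polynomial time and asked about other convex bodies. \citet{anderson2013} treated simplices through their third moments, and \citet{najafi2021} analyzed the minimum-volume enclosing simplex. Noisy simplices are studied by \citet{saberi2023,saberi2025} and by \citet{li2026}. A simplex is determined by its first three moments, so we do not expect our general bounds to be sharp for that subclass. For clean \emph{labeled} data, \citet{patel2026} learn intersections of polynomially many halfspaces with an inverse-polynomial margin in time $\exp(\widetilde{\mathcal O}(\sqrt K))$. Their method uses halfspaces consistent with every positive example, which noise rules out.

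In the second group, \citet{goldenshluger2004} estimate the endpoint of a distribution from noisy samples, and \citet{brunel2021} estimate a convex support in model \eqref{eq:model} at logarithmic rates in Hausdorff distance. \citet{eldan2008} deconvolve log-concave densities when the noise is polynomially small in $K$, and \citet{kousholt2021} study the recovery of convex bodies from moments. We know of no earlier $e^{o(K)}$ bound, on samples or on time, for general polytopes at constant SNR.

Several of our tools are known. Chebyshev polynomials were applied to intersections of halfspaces by \citet{klivans2008}. Sum-of-squares convexity \citep{helton2010} was used to fit enclosing sets by \citet{magnani2005}, and \citet{lasserre2015} made minimum-volume fitting convex through the integral of $e^{-V}$. Splitting a Gaussian observation in two is called data fission \citep{leiner2025}. Our reweighting step is a minimax argument of Maurey--Nikishin type; to our knowledge, the link between Gaussian comparison and subgaussian behavior on a large subset goes back to \citet{talagrand1987}. That rotated regular polygons share their low-order moments is classical.

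Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:upper} gives the upper bounds, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\section{Preliminaries and Summary of Method}\label{sec:prelim}

Polytopes are bounded and full-dimensional, so $m\ge K+1$. We take $K\ge2$ and $0<\eps\le1/2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $|x|$ for the Euclidean norm, $|P|$ for volume, $f_P$ for the uniform density on $P$, and $G_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$. The TV distance between $f_P$ and $f_Q$ is
\begin{equation}\label{eq:tv}
\TV(P,Q)=1-\frac{|P\cap Q|}{\max\{|P|,|Q|\}}
=\frac{\max\{|P\setminus Q|,|Q\setminus P|\}}{\max\{|P|,|Q|\}}.
\end{equation}
The \emph{halfspace distance} $d_{\mathrm H}(\mu,\mu')$ is the supremum of $|\mu(H)-\mu'(H)|$ over all halfspaces $H$.

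\begin{definition}[Noisy Polytopes]
The signal-to-noise ratio of a pair $(P,\sigma)$ is
$$
\SNR\triangleq\sqrt{\lambda_{\min}(\Cov f_P)}\big/\sigma .
$$
The class $\mathbb G(K,m,S)$ consists of all pairs in which $P\subset\R^K$ has at most $m$ facets and $\SNR\ge S$.
\end{definition}

For a regular simplex, this agrees up to a constant factor with the SNR of \citet{saberi2025}. We impose no other regularity condition. Throughout,
$$
\lambda\triangleq\log(m/\eps),\qquad s\triangleq\max\{1,1/S\},\qquad \bl\triangleq\log(ms/\eps).
$$
Marginals and convolutions of log-concave densities are log-concave. We also use the following known facts.

\begin{itemize}
\item[(F1)] A convex body with centroid $0$ and covariance $I$ contains the centered unit ball and lies in the centered ball of radius $K+1$ \citep{kls1995}.

\item[(F2)] A log-concave density on $\R$ or $\R^2$ with mean $0$ and covariance $I$ is at most $C$ everywhere, and at least $c$ within distance $1/9$ of the origin. On $\R$ it is at most $1$ and gives mass at least $1/e$ to each side of the origin \citep{lovasz2007}. Any real random variable with density at most $B$ has variance at least $1/(12B^2)$.

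\item[(F3)] For a class of sets of VC dimension $d$, with probability at least $1-\delta$, all empirical frequencies from $n$ samples are accurate to $C\sqrt{(d+\log(1/\delta))/n}$ \citep{devroye2001}.

\item[(F4)] Let $W$ be a centered log-concave vector and $g$ a standard Gaussian vector in $\R^K$. Every seminorm satisfies
$$
\E\|W\|\le C\log K\cdot\|\Cov W\|_{\mathrm{op}}^{1/2}\,\E\|g\|.
$$
\citet{eldan2014} prove this with the factor $\tau_K\sqrt{\log K}$. Their third-moment parameter $\tau_K^2$ is at most four times the largest Poincar\'e constant of an isotropic log-concave measure, which is at most $C\log K$ \citep{klartag2023}. In addition, Borell's lemma gives $\PP(\|W\|>t\,\E\|W\|)\le Ce^{-ct}$ for every log-concave $W$, centered or not.
\end{itemize}

\subsection{Formal Problem Definition}

A learner is given $K,m,S,\eps$ and $n$ samples from $f_P*G_\sigma$, where $(P,\sigma)\in\mathbb G(K,m,S)$. With probability at least $2/3$, it must output a density within TV distance $\eps$ of $f_P$. Let $n^*$ be the least $n$ for which this is possible when $\sigma$ is also given. Running time counts arithmetic operations. As is customary, we treat a bounded semidefinite program as solvable in time polynomial in its size and suppress the solver's numerical error.

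\subsection{Summary of Our Method}

\textbf{Error Upper Bound.} Let $t$ be the signed distance to a facet, positive inside the polytope. The entire function $\cos(\xi\sqrt t)$ is bounded for $t\ge0$ and equals $\cosh(\xi\sqrt{|t|})$ for $t<0$. It therefore detects mass lying a distance $\rho\approx\xi^{-2}$ outside the facet. Because it has order $1/2$, removing the noise from its expectation costs only $\exp((\sigma/\rho)^{2/3})$, whereas a sinusoid of the same resolution costs $\exp((\sigma/\rho)^2)$. Taking $\rho\approx\eps/K$ gives the sample bound.

An algorithm cannot try this test in every direction. Instead, we fit one convex polynomial of degree $2D$ that acts as a barrier for all facets at once. If the data extend a distance $L$ from a facet, such a barrier needs $D\approx\sqrt{KL}$. Polytopes can have exponential tails, for which the effective range is $L\approx D$, and this would force $D\approx K$. We reweight the data so that their tails become subgaussian, in a way that still allows the noise to be removed. Then $L\approx\sqrt D$, and $D\approx K^{2/3}$.

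\textbf{Error Lower Bound.} After smoothing, a regular $r$-gon of radius $R=\sigma\sqrt r$ is within $e^{-cr}$ of its rotations. Its boundary nevertheless moves by $R/r^2=\sigma r^{-3/2}$. We take a product of $K/2$ such polygons and cut it with one hyperplane, which presses every factor against its boundary. The displacements then add up to a TV distance of about $K\sigma r^{-3/2}$. This equals $\eps$ at $r\approx(K\sigma/\eps)^{2/3}$.

\section{Statistical Learning of Noisy Polytopes}\label{sec:upper}

The first three subsections describe the algorithm, which uses $\sigma$. The last one treats unknown $\sigma$ and gives the full dependence on the SNR.

We begin by normalizing. The observations are log-concave, and their covariance is $\Cov f_P+\sigma^2I\preceq2s^2\Cov f_P$. By Chebyshev's inequality, $\mathrm{poly}(K,s)$ preliminary samples therefore give, with probability $0.99$, affine coordinates in which
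$$
|\E x_i|\le0.1,\qquad \tfrac12I\preceq\Cov x_i\preceq2I .
$$
In these coordinates the noise has a known covariance $\Sigma\preceq2s^2I$. By (F1), $P$ contains the centered ball of radius $1/2$ and lies in the centered ball $\mathcal B$ of radius $3K$. Hence
$$
P=\{x:\ell_j(x)\ge0\text{ for all }j\le m\},\qquad \ell_j(x)=1-\langle a_j,x\rangle,\quad|a_j|\le2 .
$$
For sufficiently large absolute constants $C_1,\dots,C_4$, chosen in this order, set $\gamma=\eps/10$ and
$$
L_0=C_1s\bl^2\sqrt D,\qquad
D=\big\lceil C_2(Ks\bl^4/\eps)^{2/3}\big\rceil,\qquad
B=(C_3K)^D,\qquad
n=\big\lceil e^{C_4D\bl}\big\rceil .
$$
Put $L=24L_0$. Let $\mathscr V$ be the set of polynomials $V$ of degree at most $2D$ such that both $V(x)$ and $u^{T}\nabla^2V(x)u$ are sums of squares, the latter in $(x,u)$, and the absolute values of the coefficients of $V$ sum to at most $B$. This compact convex set has a semidefinite description of size $e^{\mathcal O(D\bl)}$. Its members are nonnegative convex functions.

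\subsection{Bounding the Tails}

Discarding observations according to their values would make the noise non-Gaussian. To avoid this, we draw $\zeta_i\sim\mathcal N(0,\Sigma)$ and split each of $n$ fresh samples into
$$
y_i'=y_i+\zeta_i,\qquad y_i''=y_i-\zeta_i .
$$
The vectors $x_i$, $y_i'-x_i$ and $y_i''-x_i$ are independent, and the last two have law $\mathcal N(0,2\Sigma)$. We choose weights from the first copy and estimate moments from the second.

Let $\mathscr H$ consist of the homogeneous $h\in\mathscr V$ of degree $2D$ with $\E h(g)\le(2D)^D$, where $g$ is standard Gaussian. Let $\Omega=\{\omega\in[0,1]^n:\sum_i\omega_i\ge(1-2\gamma)n\}$, and define
$$
F(\omega)=\max_{h\in\mathscr H}\frac1n\sum_i\omega_ih(y_i'),\qquad
\nu_\omega=\frac{\sum_i\omega_i\delta_{x_i}}{\sum_i\omega_i}.
$$
The convex function $F$ can be computed from the data. The measure $\nu_\omega$ lives on the unobserved clean points.

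\begin{lemma}[Subgaussian Reweighting]\label{lem:weights}
With probability at least $0.98$, we have $\min_\Omega F\le L_0^{2D}$, and every $\omega\in\Omega$ with $F(\omega)\le2L_0^{2D}$ satisfies
\begin{equation}\label{eq:moments}
\E_{\nu_\omega}\ell_j^{2D}\le(L/4)^{2D}\qquad\text{for all }j\le m .
\end{equation}
\end{lemma}

The algorithm finds such an $\omega$ by minimizing $F$. From now on we write $\nu=\nu_\omega$.

\subsection{Denoising the Moments}

For a polynomial $V$, let $\widetilde V(y)=\E V(y+\mathrm i\zeta)$ with $\zeta\sim\mathcal N(0,2\Sigma)$. This is an explicit real polynomial. Define the linear functional
$$
\widehat\E V=\frac{\sum_i\omega_i\widetilde V(y_i'')}{\sum_i\omega_i}.
$$

\begin{lemma}[Moment Estimation]\label{lem:denoise}
With probability at least $0.99$, we have $|\widehat\E V-\E_\nu V|\le\gamma^2$ for all $V\in\mathscr V$.
\end{lemma}

\subsection{Density Selection}

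Let $\mathcal Z(V)=\int_{\mathcal B}e^{-V}$. The algorithm solves the convex program
\begin{equation}\label{eq:program}
\text{minimize }\ \log\mathcal Z(V)\quad\text{subject to}\quad V\in\mathscr V,\quad\widehat\E V\le2\gamma^2
\end{equation}
to additive accuracy $\gamma$. From the solution $\widehat V$ it forms the convex body
$$
\widehat P=\{x\in\mathcal B:\widehat V(x)\le\gamma\}.
$$
The constraint makes $\widehat P$ contain most of the clean points, and the objective keeps its volume small. The next lemma shows that the program has a good feasible point.

\begin{lemma}[Polynomial Barrier]\label{lem:barrier}
If \eqref{eq:moments} holds, then some $V^*\in\mathscr V$ satisfies $\E_\nu V^*\le\gamma^2$ and $\mathcal Z(V^*)\le e^{2\gamma}|P|$.
\end{lemma}

\begin{theorem}[Subexponential-time Learning]\label{thm:algorithm}
Let $(P,\sigma)\in\mathbb G(K,m,S)$ with $\sigma$ known. With probability at least $0.9$, the algorithm returns $\widehat P$ with $\TV(P,\widehat P)\le\eps$. Its sample size and running time are at most
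$$
\exp\big(C(Ks/\eps)^{2/3}\,\bl^4\big).
$$
If $P$ is known to be centrally symmetric, a simpler variant needs only $\exp(C\sqrt{K/\eps}\,\bl^2)$.
\end{theorem}

The three lemmas and the theorem are proved in Appendix~\ref{app:algorithm}.

\subsection{Recoverability from Noise}

The next result says that two different polytopes remain distinguishable after smoothing. This holds even if they are smoothed by different amounts, and the difference is already visible in a one-dimensional marginal.

\begin{theorem}[Recoverability of Polytopes]\label{thm:recover}
If $(P,\sigma),(Q,\sigma')\in\mathbb G(K,m,S)$ and
$$
d_{\mathrm H}(f_P*G_\sigma,\,f_Q*G_{\sigma'})\le
\exp\Big(-C\lambda-C\Big(\frac{K\lambda^2}{\eps S}\Big)^{2/3}\Big),
$$
then $\TV(P,Q)\le\eps$.
\end{theorem}

Now consider the estimator that picks a member of $\mathbb G(K,m,S)$ whose noisy law minimizes, to within $n^{-1/2}$, the halfspace distance to the empirical measure.

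\begin{theorem}[Learning with Unknown Noise Level]\label{thm:samples}
With probability at least $1-\delta$, this estimator returns a polytope with at most $m$ facets within TV distance $\eps$ of $P$, provided
$$
n\ge\Big(\frac m\eps\Big)^{C}\exp\Big(C\Big(\frac{K\lambda^2}{\eps S}\Big)^{2/3}\Big)\log\frac2\delta .
$$
\end{theorem}

Both proofs are in Appendix~\ref{app:recover}.

\section{Non-asymptotic Impossibility Results}\label{sec:lower}

In this section $K\ge K_0$, $\eps\le\eps_0$ and $m\ge K^2/\eps$, where $K_0$ and $\eps_0$ are absolute constants. The bounds apply to learners that know $\sigma$ and may output any density. They are proved in Appendix~\ref{app:lower}.

\begin{theorem}[General Polytopes]\label{thm:lower}
If $1/(\eps\sqrt K)\le S\le(K/\eps)^{1/4}$, then
$$
n^*\ge\exp\Big(c\Big(\frac K{\eps S}\Big)^{2/3}\Big).
$$
\end{theorem}

This matches the exponent of Theorem~\ref{thm:samples} in each of $K$, $\eps$ and $S$, up to the factor $\lambda^{4/3}$. The hard polytopes have one-sided exponential tails. Central symmetry excludes such tails and lowers the exponent.

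\begin{theorem}[Symmetric Polytopes]\label{thm:symmetric}
For every $S>0$, even if $P$ is known to be centrally symmetric, the number of samples needed is at least
$$
\frac cK\exp\Big(c\min\Big\{\sqrt{\frac K\eps},\ \frac K{\eps S^2}\Big\}\Big).
$$
\end{theorem}

An algorithm must spend at least one step on each sample it reads. Theorem~\ref{thm:main} therefore follows from Theorems~\ref{thm:algorithm}, \ref{thm:lower} and \ref{thm:symmetric}.

Theorem~\ref{thm:symmetric} contains the expression $K/\SNR^2$ of \citet{saberi2025}, now as a lower bound. One might guess from this that noise becomes harmless at $\SNR\approx\sqrt K$. For polytopes it does not.

\begin{theorem}[Weak Noise]\label{thm:weak}
If $1\le S\le cK$, then $n^*\ge\frac cK\exp\big(c(K/(\eps S))^{1/6}\big)$.
\end{theorem}

\begin{corollary}[Phase Transition]
Fix $\eps\le\eps_0$ and $m=K^a$ with $a\ge3$. Then $n^*$ is polynomial in $K$ when $S\ge K\sqrt{\log K}$, and superpolynomial when $S\le K/\log^7K$.
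\end{corollary}

The corollary follows from Theorems~\ref{thm:samples} and \ref{thm:weak}, since $n^*$ is nonincreasing in $S$.

\section{Conclusions}\label{sec:conc}

At constant SNR, Gaussian noise raises the sample complexity of learning polytopes from polynomial to $\exp(K^{2/3+o(1)})$, or to $\exp(K^{1/2+o(1)})$ under central symmetry. In both cases convex optimization attains the bound, so computation costs nothing further at this scale. Polynomial sample complexity returns only when the SNR is nearly linear in the dimension.

Three questions remain open. The exact exponent for $K^{1/4}\ll\SNR\ll K$ is not determined here. The running time of our algorithm does not improve once the SNR exceeds one, although the sample bound does. Finally, our hard instances have superlinearly many facets, and polytopes with $\mathcal O(K)$ facets may be easier to learn.

\appendix

\section{Proofs for Statistical Learning of Noisy Polytopes}\label{app:algorithm}

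Let $M\le(K+1)^{2D}$ be the number of monomials of degree at most $2D$. Sublevel sets of polynomials of that degree have VC dimension at most $M$. Note that $D\ge\bl$ and $\log D\le C\bl$. By (F3) and the choice of $n$, the empirical frequencies of all these sets are accurate to $\gamma$ with probability $0.99$. We use this once for the $y_i'$ and once for the $x_i$.

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Each $h\in\mathscr H$ is nonnegative, convex and homogeneous of even degree. Thus $\|x\|_h=h(x)^{1/(2D)}$ is a seminorm. Jensen's inequality gives $\E\|g\|_h\le\sqrt{2D}$. Conditioning on the component of $g$ along $x$ gives $\|x\|_h\le\sqrt{\pi/2}\,|x|\,\E\|g\|_h$.

The vector $y_i'$ is log-concave, its mean has norm at most $0.1$, and its covariance is at most $6s^2I$. By (F4), $\E\|y_i'\|_h\le Cs\sqrt D\log K$. For $C_1$ large, Borell's lemma then yields
$$
\PP\big(h(y_i')>L_0^{2D}\big)\le\gamma .
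$$
Hence, with probability $0.99$, for every $h\in\mathscr H$ the vector $\omega_i=\mathbf 1(h(y_i')\le L_0^{2D})$ belongs to $\Omega$. It follows that
$$
\max_{h\in\mathscr H}\ \min_{\omega\in\Omega}\ \frac1n\sum_i\omega_ih(y_i')\le L_0^{2D}.
$$
The expression is bilinear and both sets are compact and convex. The minimax theorem gives $\min_\Omega F\le L_0^{2D}$.

For the second claim, $\langle a_j,y_i'-x_i\rangle$ is a centered Gaussian with standard deviation at most $4s$. By Markov's inequality and a union bound, with probability $0.99$,
$$
\frac1n\sum_i\langle a_j,y_i'-x_i\rangle^{2D}\le100m\,\big(4s\sqrt{2D}\big)^{2D}\le\tfrac12L_0^{2D}\qquad\text{for all }j .
$$
The polynomial $\langle a_j/2,x\rangle^{2D}$ lies in $\mathscr H$, and $\sum_i\omega_i\ge n/2$. If $F(\omega)\le2L_0^{2D}$, the triangle inequality in the weighted $L^{2D}$ norm gives
$$
\big(\E_{\nu_\omega}\ell_j^{2D}\big)^{1/(2D)}\le1+4L_0+L_0\le L/4 .\qedhere
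$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:denoise}]
Let $z,\zeta$ be independent $\mathcal N(0,2\Sigma)$ vectors. The law of $z+\mathrm i\zeta$ is invariant under multiplication by $e^{\mathrm i\theta}$, so every homogeneous polynomial of positive degree in it has mean zero. Therefore $\E\widetilde V(x+z)=V(x)$.

Condition on all the $x_i$, the $y_i'$ and the weights. Then $\widehat\E V$ has mean $\E_\nu V$. If $V$ is a monomial, its variance is at most
$$
\frac2n\,\E\big(1+3K+|z|+|\zeta|\big)^{4D}\le\frac{e^{CD\bl}}n .
$$
For $C_4$ large, Chebyshev's inequality shows that all $M$ monomials are estimated to within $\gamma^2/B$ with probability $0.99$. The claim follows by linearity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Let $T_{D-1}$ be the Chebyshev polynomial of degree $D-1$. Put $\rho=\gamma/(2K)$ and $\kappa=\gamma^2/(2mL^2)$, and define
$$
\psi(t)=\kappa\int_0^t(t-v)\,T_{D-1}(1-2v/L)^2\,dv,\qquad V^*=\sum_j\psi(\ell_j).
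$$
The polynomial $\psi$ has degree $2D$, its second derivative is a square, and $\psi(0)=\psi'(0)=0$. So $\psi$ is nonnegative and, being univariate, a sum of squares. Consequently $V^*$ and $u^T\nabla^2V^*u=\sum_j\psi''(\ell_j)\langle a_j,u\rangle^2$ are sums of squares. The absolute coefficients of $T_{D-1}$ sum to at most $3^D$, and those of $\ell_j$ to at most $1+2\sqrt K$. Thus $V^*\in\mathscr V$ for $C_3$ large.

For $v\ge0$ we have $|T_{D-1}(1-2v/L)|\le\max\{1,4v/L\}^{D-1}$. Hence
$$
\psi(t)\le\kappa L^2\big(1+(4t/L)^{2D}\big)\qquad(t\ge0).
$$
Since $\nu$ is supported on $P$, \eqref{eq:moments} gives $\E_\nu V^*\le2m\kappa L^2=\gamma^2$.

For $0\le v\le1$ we have $T_{D-1}(1+2v)\ge\frac12(1+2\sqrt v)^{D-1}\ge\frac12e^{(D-1)\sqrt v}$. So, for $t\le-2\rho$,
\begin{equation}\label{eq:wall}
\psi(t)\ge\frac{\kappa\rho^2}8\,e^{2(D-1)\sqrt{\rho/L}}\ge K\log(6K)+\log\frac1\gamma .
\end{equation}
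The second inequality holds for $C_2$ large, because $(D-1)\sqrt{\rho/L}\ge cC_2^{3/4}\bl$, while $\log(1/(\kappa\rho^2))\le C\bl+\log C_2$. Outside $(1+2\rho)P$, some $\ell_j$ is below $-2\rho$. As $|\mathcal B|\le(6K)^K|P|$, we obtain
$$
\mathcal Z(V^*)\le(1+2\rho)^K|P|+\gamma|P|\le e^{2\gamma}|P|.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
\emph{Accuracy.} On the events of Lemmas~\ref{lem:weights} and \ref{lem:denoise}, $V^*$ is feasible for \eqref{eq:program}. Thus $\mathcal Z(\widehat V)\le e^{3\gamma}|P|$ and $\E_\nu\widehat V\le3\gamma^2$. The first bound gives
$$
|\widehat P|\le e^\gamma\mathcal Z(\widehat V)\le e^{4\gamma}|P|.
$$
The second bound and Markov's inequality give $\nu(\widehat P)\ge1-3\gamma$. So $\widehat P$ contains at least a $1-5\gamma$ fraction of the $x_i$, and uniform convergence yields $|P\cap\widehat P|\ge(1-6\gamma)|P|$. By \eqref{eq:tv},
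$$
\TV(P,\widehat P)\le1-(1-6\gamma)e^{-4\gamma}\le10\gamma=\eps .
$$

\emph{Running time.} One semidefinite program gives the value and a subgradient of $F$, so the ellipsoid method finds $\omega$ in time $e^{\mathcal O(D\bl)}$.

The function $\log\mathcal Z$ is convex in the coefficients of $V$. Its gradient is minus the vector of moments of the log-concave density $e^{-V}/\mathcal Z(V)$ on $\mathcal B$. On $\mathcal B$, the quantities $|V|$, $|\nabla V|$ and the norm of the vector of monomials are all $e^{\mathcal O(D\bl)}$. A log-concave sampler \citep{lovasz2007} therefore gives, in time $e^{\mathcal O(D\bl)}$, a stochastic gradient of norm $e^{\mathcal O(D\bl)}$ and bias at most $\gamma/(400B)$. The feasible set has diameter at most $2B$, and projecting onto it is a semidefinite program. After $e^{\mathcal O(D\bl)}$ steps, projected stochastic gradient descent has expected error at most $\gamma/100$, and hence error at most $\gamma$ with probability $0.99$.

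The failure probabilities sum to less than $0.1$, and $D\bl\le C(Ks/\eps)^{2/3}\bl^4$.

\emph{Symmetric polytopes.} If $P$ is symmetric about $x_0$, then $|x_0|\le0.1$. For $x\in P$ we have $0\le\ell_j(x)\le2\ell_j(x_0)\le2.4$. So \eqref{eq:moments} holds with all weights equal to $1$ and $L=10$. Then \eqref{eq:wall} needs only $D=\lceil C\bl\sqrt{K/\eps}\,\rceil$, and the rest of the proof is unchanged.
\end{proof}

\section{Recoverability From Noise}\label{app:recover}

Below, $Z$ and $Z'$ are independent standard Gaussian variables, and $Z$ is independent of everything else.

\begin{lemma}[One-sided Test Functions]\label{lem:test}
Let $w>0$, $0\le\sigma\le w/2$, $\xi\ge0$, and $\varphi(t)=\cos^2(\xi\sqrt t)\,e^{-t^2/(2w^2)}$. Suppose the distribution functions of $U+\sigma Z$ and $U'+\sigma Z$ differ by at most $\eta$. Then, for every $b\in\R$,
$$
|\E\varphi(U-b)-\E\varphi(U'-b)|\le C\eta\exp\big(C(\xi^2w)^{2/3}\big).
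$$
\end{lemma}

\begin{proof}
We may take $b=0$. The function $\varphi$ is entire. For complex $z$ we have $|\cos(\xi\sqrt z)|\le e^{\xi\sqrt{|z|}}$, and Young's inequality gives
$$
2\xi\sqrt{|z|}\le\frac{|z|^2}{4w^2}+C(\xi^2w)^{2/3}.
$$
With $N=\exp(C(\xi^2w)^{2/3})$, this yields $|\varphi(x+\mathrm iy)|\le Ne^{(3y^2-x^2)/(4w^2)}$. Cauchy's estimate on circles of radius $w$ then gives
$$
|\varphi'(x+\mathrm iy)|\le\frac{CN}w\exp\Big(\frac{y^2}{w^2}-\frac{x^2}{8w^2}\Big).
$$
Define $\widetilde\varphi(x)=\E\varphi(x+\mathrm i\sigma Z')$. Since $\E e^{\sigma^2Z'^2/w^2}\le\sqrt2$, we have $\int_\R|\widetilde\varphi'|\le CN$. The law of $Z+\mathrm iZ'$ is rotation invariant, so the mean value property gives $\E\widetilde\varphi(x+\sigma Z)=\varphi(x)$. The difference to be bounded thus equals $\E\widetilde\varphi(U+\sigma Z)-\E\widetilde\varphi(U'+\sigma Z)$. Integration by parts bounds its absolute value by $\eta\int|\widetilde\varphi'|$.
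\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recover}]
Let $\eta$ be the halfspace distance in the statement. By symmetry, assume $\sigma\le\sigma'$. Rescale so that $\lambda_{\min}(\Cov f_P)=1$, which gives $\sigma\le1/S$. Put $\tau=(\sigma'^2-\sigma^2)^{1/2}$. Let $X\sim f_P$, $X_Q\sim f_Q$ and $X'=X_Q+\tau g$, with $g$ an independent standard Gaussian vector. Adding $\mathcal N(0,\sigma^2I)$ noise to $X$ and to $X'$ produces the two noisy laws.

In this proof $\ell$ denotes an affine function with unit gradient. We identify a facet with the function of this kind that vanishes on it and is nonnegative on its polytope. Call $(U,U')$ a \emph{matched pair} if it equals $(\ell(X),\ell(X'))$ or $(\ell(X'),\ell(X))$ for some $\ell$.

Let $a\ge1$ be an absolute constant, fixed in Step~3, and set
$$
\rho=\frac\eps{9aK},\qquad\Lambda=\log\frac{100m}\rho,\qquad
w=2\sigma+\frac\rho{\sqrt\Lambda},\qquad\xi=\frac\Lambda{\sqrt\rho}.
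$$
Let $\varphi_k$ be the function of Lemma~\ref{lem:test} with $k\xi$ in place of $\xi$. It takes values in $[0,1]$ on $[0,\infty)$, and
$$
\tfrac14e^{2k\xi\sqrt{|t|}}\le\varphi_k(t)\,e^{t^2/(2w^2)}\le e^{2k\xi\sqrt{|t|}}\qquad(t\le0).
$$
We have $\Lambda\le C\lambda$ and $(\xi^2w)^{2/3}\le(2\Lambda^2/(\rho S))^{2/3}+\Lambda$. If the constant in the theorem is large enough, then $\eta\le e^{-33\Lambda}$ and every matched pair satisfies
\begin{equation}\label{eq:matched}
|\E\varphi_k(U-b)-\E\varphi_k(U'-b)|\le1\qquad(1\le k\le33,\ b\in\R).
\end{equation}

\emph{Step 1: a tail bound.} Let $(U,U')$ be a matched pair with $U\ge\tau_0Z'$, where $0\le\tau_0\le\rho/\sqrt\Lambda$. Put $t_k=w\sqrt{2k\Lambda}$. Since $\tau_0^2+\sigma^2\le w^2$,
$$
\PP(U'\le-t_k)\le2\,\PP(U'+\sigma Z\le-t_k)\le2\eta+2\,\PP(\tau_0Z'+\sigma Z\le-t_k)\le4e^{-k\Lambda}.
$$
For $v\ge1$, we have $\varphi_k\ge\frac14e^{(2\sqrt v-1)k\Lambda}$ on $[-t_k,-v\rho]$. Markov's inequality and \eqref{eq:matched} give
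\begin{equation}\label{eq:tail}
\PP(U'\le-v\rho)\le4\big(1+\E\varphi_k(U)\big)e^{-(2\sqrt v-1)k\Lambda}+4e^{-k\Lambda}.
\end{equation}
If $\ell$ is a facet of $P$, we may take $U=\ell(X)$, $\tau_0=0$ and $v=1$. This yields
\begin{equation}\label{eq:tailP}
\PP(\ell(X')\le-\rho)\le12e^{-k\Lambda}\qquad(1\le k\le33).
\end{equation}

\emph{Step 2: the noise levels nearly agree.} We claim that $\tau\le\rho/\sqrt\Lambda$. Choose a unit vector $u$ for which $\langle u,X\rangle$ has variance $1$. By Chebyshev's inequality, some interval of length $\rho$ carries at least $\rho/8$ of its mass. Hence
$$
\PP(X+\rho u\notin P)=\TV(P,P+\rho u)\ge\rho/8 .
$$
So some facet $\ell$ of $P$ has $\PP(\ell(X)\le\rho)\ge\rho/(8m)\ge12e^{-\Lambda}$. Put $U=\ell(X)$ and $U'=\ell(X')$. Since $\varphi_2\ge\frac14e^{2\Lambda}$ on $[-2\rho,-\rho]$,
\begin{equation}\label{eq:large}
\E\varphi_2(U-2\rho)\ge3e^\Lambda\ge300 .
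\end{equation}

Suppose that $\tau>\rho/\sqrt\Lambda$. The likelihood ratio of $\mathcal N(\Delta,1)$ to $\mathcal N(0,1)$ has second moment $e^{\Delta^2}$. Shift the Gaussian part of $U'$ by $3\rho$, and apply Cauchy--Schwarz and \eqref{eq:tailP} with $k=33$:
$$
\PP(U'\le2\rho)\le e^{9\Lambda/2}\,\PP(U'\le-\rho)^{1/2}\le4e^{-12\Lambda}.
$$
The inequality $\sqrt{2\rho+|t|}\le\sqrt{2\rho}+\sqrt{|t|}$ shows that $\varphi_2(t-2\rho)^2\le e^{12\Lambda}(1+4\varphi_4(t))$ for all real $t$. Also, $\E\varphi_4(U')\le2$ by \eqref{eq:matched}. A second use of Cauchy--Schwarz gives
$$
\E\varphi_2(U'-2\rho)\le1+\big(9e^{12\Lambda}\cdot4e^{-12\Lambda}\big)^{1/2}=7 .
$$
Together with \eqref{eq:large}, this contradicts \eqref{eq:matched} and proves the claim.

\emph{Step 3: each polytope nearly contains the other.} For a facet $\ell$ of $P$, \eqref{eq:tailP} gives
$$
\PP(\ell(X_Q)\le-\rho)\le2\,\PP(\ell(X')\le-\rho)\le24e^{-\Lambda}.
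$$
For a facet $\ell$ of $Q$, the variable $U=\ell(X')$ is at least $\tau Z'$, where $Z'=\langle\nabla\ell,g\rangle$. By Step~2 and Young's inequality,
$$
\E\varphi_1(U)\le\E e^{2\Lambda^{3/4}\sqrt{|Z'|}}\le e^{C\Lambda},
$$
with $C$ independent of $a$. We now fix $a$ so large that \eqref{eq:tail}, with $k=1$ and $v=a$, gives $\PP(\ell(X)\le-a\rho)\le5e^{-\Lambda}$.

For a polytope $R$, let $R^t$ be obtained by moving every facet outward by $t$. A union bound over facets gives
\begin{equation}\label{eq:contain}
|Q\setminus P^\rho|\le\rho|Q|,\qquad|P\setminus Q^{a\rho}|\le\rho|P|.
\end{equation}

\emph{Step 4: volumes.} If $R^t$ contains a ball of radius $1/4>t$, then shrinking $R^t$ by the factor $1-4t$ about the center of that ball maps it into $R$. Thus $|R^t|\le(1-4t)^{-K}|R|$.

Both $P^\rho$ and $Q^{a\rho}$ contain the ball of radius $1/4$ about the centroid of $P$. For $P^\rho$ this follows from (F1). For $Q^{a\rho}$, note that by (F2) any halfspace meeting the ball has $f_P$-mass at least $1/e-1/4>\rho$, and apply \eqref{eq:contain}. Therefore
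$$
|P^\rho\setminus P|\le8aK\rho\,|P|,\qquad|Q^{a\rho}\setminus Q|\le8aK\rho\,|Q|.
$$
With \eqref{eq:contain} and \eqref{eq:tv}, this gives $\TV(P,Q)\le\rho+8aK\rho\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Halfspaces have VC dimension $K+1$. By (F3), with probability at least $1-\delta$, the selected noisy law and the true one are within $C\sqrt{(K+\log(1/\delta))/n}$ in halfspace distance. For the stated $n$, Theorem~\ref{thm:recover} applies.
\end{proof}

\section{Proofs for Non-asymptotic Impossibility Results}\label{app:lower}

Each proof constructs $(P^+,\sigma),(P^-,\sigma)\in\mathbb G(K,m,S)$ with $\TV(P^+,P^-)>2\eps$. A successful learner distinguishes the two. If their noisy laws are within TV distance $\eta$, it follows that $n^*\ge1/(3\eta)$. When a construction has fewer than $K$ dimensions, we multiply both polytopes by copies of $[0,1]$, which changes neither distance.

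We extend $G_\sigma$ analytically. For a complex vector $z$,
\begin{equation}\label{eq:complex}
\|G_\sigma(\cdot-z)\|_1=\exp\big(|\mathrm{Im}\,z|^2/(2\sigma^2)\big).
\end{equation}

\begin{lemma}[Noise Hides Rotations]\label{lem:polygon}
Let $\Pi,\Pi'$ be regular $r$-gons inscribed in the circle of radius $R$ about the origin. For all $\kappa\in\mathbb C$ and $0<\alpha\le1$,
$$
\big\|\big(e^{\kappa z_1}(\mathbf 1_\Pi-\mathbf 1_{\Pi'})\big)*G_\sigma\big\|_1
\le\frac{4|\Pi|}{e^{\alpha r}-1}\exp\Big(2|\kappa|R+\frac{\alpha^2R^2}{\sigma^2}\Big).
$$
\end{lemma}

\begin{proof}
Let $O_\theta$ be the rotation matrix with angle $\theta\in\mathbb C$, and define
$$
\Phi(\theta)=\int_\Pi e^{\kappa(O_\theta z)_1}\,G_\sigma(\cdot-O_\theta z)\,dz .
$$
This $L^1$-valued function is entire and has period $2\pi/r$. If $|\mathrm{Im}\,\theta|\le\alpha$ and $z\in\Pi$, then $|(O_\theta z)_1|\le R\cosh\alpha\le2R$ and $|\mathrm{Im}\,O_\theta z|\le R\sinh\alpha\le\sqrt2\,\alpha R$. By \eqref{eq:complex}, on this strip
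$$
\|\Phi(\theta)\|_1\le N\triangleq|\Pi|\exp\big(2|\kappa|R+\alpha^2R^2/\sigma^2\big).
$$
Shifting the contour shows that the Fourier coefficient of $e^{\mathrm ijr\theta}$ has norm at most $Ne^{-|j|\alpha r}$. The function in the lemma is the difference of two values of $\Phi$ at real angles. The constant coefficient cancels, and summing over $j\ne0$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
$$
A=\Big(\frac K{\eps S}\Big)^{2/3},\qquad R=\frac{\sqrt A}S=\frac{\eps A^2}K,\qquad r=\lceil\beta A\rceil,\qquad k=\lfloor K/2\rfloor,
$$
where $\beta\le1$ is an absolute constant fixed in Step~3. The assumptions on $S$ give $\sqrt{K/\eps}\le A\le K$ and $1\le R\le\eps A$. We choose $\eps_0$ after $\beta$, so $r/R$ exceeds any absolute constant we require.

\emph{Step 1: the construction.} In the $(u,v)$-plane, let $\Pi^\pm$ be the regular $r$-gon with vertices
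$$
(R,0)+R(\cos\theta,\sin\theta),\qquad\theta\in\pm\frac\pi{2r}+\frac{2\pi}r\mathbb Z .
$$
The reflection $v\mapsto-v$ exchanges the two polygons. Let $g^\pm=e^{-u}\mathbf 1_{\Pi^\pm}/J$ be probability densities; they have the same normalizer $J$ and the same $u$-marginal. Let $\mu^\pm$ be the product measure on $\R^{2k+1}$ under which $u_0$ has density $g_0=e^{-u_0}\mathbf 1(u_0\ge0)$ and each block $(u_i,v_i)$, $1\le i\le k$, has density $g^\pm$.

The sum $W=u_0+\dots+u_k$ has the same density $p$ under both measures. Let $\bar w$ be its mean, and define
$$
P^\pm=\big([0,\infty)\times(\Pi^\pm)^k\big)\cap\{W=\bar w\}.
$$
We identify the hyperplane isometrically with $\R^{2k}$. Each $P^\pm$ is a polytope with at most $kr+1$ facets. The density of $\mu^\pm$ on its support is proportional to $e^{-W}$. Hence the uniform law on $P^\pm$ is $\mu^\pm$ conditioned on $W=\bar w$.

\emph{Step 2: the SNR.} The polygon $\Pi^\pm$ lies between the discs of radii $R-\frac12$ and $R$ about $(R,0)$. Its chord at abscissa $u$ has length at most $2\sqrt{2Ru}$, and its part with $u\le3/2$ has area at least $c\sqrt R$. So $c\sqrt R\le J\le C\sqrt R$, and $\E u^2\le C$ under $g^\pm$.

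The polygon also contains the disc of radius $\frac12$ about $x_0=(1,0)$. With $\mathbf n$ the outer normal, the divergence theorem gives
$$
\frac12\int_{\partial\Pi^\pm}g^\pm\le\int_{\partial\Pi^\pm}g^\pm(x)\,\langle x-x_0,\mathbf n\rangle=2-\E(u-1)\le3 .
$$
Adding the contribution of the interior, the distributional gradient has total mass
\begin{equation}\label{eq:bv}
\|\nabla g^\pm\|\le7 .
\end{equation}
Every one-dimensional marginal of $g^\pm$ therefore has density at most $7/2$. By (F2), $\Cov\mu^\pm\succeq cI$. In particular the variance of $W$ lies between $ck$ and $Ck$, and so $c\le\sqrt k\,p(\bar w)\le C$.

Let $e$ be a unit vector parallel to the hyperplane. Under $\mu^\pm$, the pair $(\langle e,x\rangle,W/\sqrt{k+1})$ is log-concave with covariance at least $cI$, so its density is at most $C$. Its second coordinate has density at least $c$ at its mean. Hence the conditional density of $\langle e,x\rangle$ given $W=\bar w$ is at most $C$. By (F2), $\Cov f_{P^\pm}\succeq c_0^2I$ for an absolute constant $c_0\le1/4$. We set $\sigma=c_0/S$.

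\emph{Step 3: the polytopes are far apart.} The set $\Pi^+\setminus\Pi^-$ consists of $r$ triangles, one at each vertex of $\Pi^+$. Each has height $R(1-\cos\frac\pi r)$ and base $2R\cos\frac\pi r\tan\frac\pi{2r}$, so its area is at least $cR^2/r^3$. At least $cr/\sqrt R$ vertices lie within angle $1/\sqrt R$ of the leftmost point of the circle, and their triangles lie in $\{u\le2\}$. The union $E$ of these triangles has $g^+$-measure
$$
q\ge\frac cJ\cdot\frac r{\sqrt R}\cdot\frac{R^2}{r^3}\ge\frac{cR}{r^2}.
$$

Under $f_{P^+}$, one block has density $g^+(u,v)\,p_1(\bar w-u)/p(\bar w)$, where $p_1$ is the density of the sum of the other terms of $W$. By (F2), for $k$ large, the ratio $p_1(\bar w-u)/p(\bar w)$ is at most $C$ everywhere and at least $c$ for $0\le u\le2$. In the same way, two blocks have joint density at most $C\,g^+\otimes g^+$.

Let $N$ count the blocks that fall in $E$. Then $\E N\ge ckq$ and $\E N^2\le C(kq+k^2q^2)$. A point with $N\ge1$ is not in $P^-$, so
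$$
\TV(P^+,P^-)\ge\frac{(\E N)^2}{\E N^2}\ge c_1\min\Big\{1,\frac{KR}{r^2}\Big\}\ge c_1\min\Big\{1,\frac\eps{4\beta^2}\Big\}
$$
for an absolute constant $c_1\le1$. Taking $\beta^2=c_1/12$ and $\eps_0<c_1/2$ makes this larger than $2\eps$.

\emph{Step 4: the noisy laws are close.} Adding independent noise normal to the hyperplane does not change the TV distance, so we may convolve in $\R^{2k+1}$. Put
$$
h^0_t=(e^{\mathrm itu_0}g_0)*G_\sigma,\qquad h^\pm_t=(e^{\mathrm itu}g^\pm)*G_\sigma .
$$
These functions have $L^1$ norm at most $1$. The identity $\mathrm it\,e^{\mathrm itu}g^\pm=\partial_u(e^{\mathrm itu}g^\pm)-e^{\mathrm itu}\partial_ug^\pm$ and \eqref{eq:bv} also give
$$
\|h_t^\pm\|_1\le\frac{t_0}{2|t|},\qquad t_0\triangleq2\Big(7+\frac1\sigma\Big).
$$
Fourier inversion in the variable $W$ is therefore valid, and it expresses the noisy densities as
$$
\frac1{2\pi p(\bar w)}\int_\R e^{-\mathrm it\bar w}\;h^0_t\otimes(h_t^\pm)^{\otimes k}\,dt .
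$$
The range $|t|>t_0$ contributes at most $C\sqrt k\,t_0\,2^{-k}$ in $L^1$.

For $|t|\le t_0$, translate the polygons to the origin and apply Lemma~\ref{lem:polygon} with $\kappa=\mathrm it-1$ and $\alpha=\beta c_0^2/2$. Since $R^2/\sigma^2=A/c_0^2$,
$$
-\alpha r+\frac{\alpha^2R^2}{\sigma^2}\le-\frac{\beta^2c_0^2}4A,\qquad
2|\kappa|R\le C\Big(R+\frac R\sigma\Big)\le C\big(\eps A+\sqrt A\big).
$$
For $\eps_0$ small and $K_0$ large, we get $\|h_t^+-h_t^-\|_1\le CR^2e^{-cA}$. Replacing the $k$ factors one at a time, we conclude that the noisy laws are within
$$
C\sqrt k\,t_0\big(kR^2e^{-cA}+2^{-k}\big)
$$
of each other. Here $t_0\le C\sqrt A$, $R\le A$ and $\sqrt K\le A\le K$. The bound is thus at most $\frac13e^{-cA}$ for a smaller $c$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
Let $r\ge4$ be even, and let $\Pi^\pm$ be regular $r$-gons inscribed in the unit circle that differ by a rotation through $\pi/r$. Put $k=\lfloor K/2\rfloor$ and $P^\pm=(\Pi^\pm)^k$. These polytopes are centrally symmetric. Their covariance is at least $c_0^2I$ for an absolute constant $c_0\le1/4$, and we set $\sigma=c_0/S$.

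The triangle count above gives $\TV(P^+,P^-)\ge1-(1-c/r^2)^k$. This exceeds $2\eps$ for some even $r$ with $c\sqrt{K/\eps}\le r\le\sqrt{K/\eps}$.

Apply Lemma~\ref{lem:polygon} with $\kappa=0$ and $\alpha=\min\{1,r\sigma^2/2\}$, so that $\alpha^2/\sigma^2\le\alpha r/2$. The noisy laws of one factor are within $Ce^{-\alpha r/2}$ of each other; if $\alpha r<1$ this bound is trivial. Summing over the $k$ factors gives $\eta\le CK\exp(-c\min\{r,r^2\sigma^2\})$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
The minimum of $b$ uniform coordinates fluctuates on the scale $1/b$, so weak noise is enough to blur it. We hide a polygonal curve in two such minima.

\emph{Step 1: two curves with equal moments.} Let $r\ge3$ and $N=r^2$. For $t\in\R^{N-1}$ with $\|t\|_\infty=1$, set $t_0=t_N=0$. Let $F^\pm$ vanish on $[1,\infty)$ and interpolate linearly the values
$$
F^\pm(j/N)=(1-j/N)^2\pm\frac{t_j}{4N^2},\qquad0\le j\le N .
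$$
All second differences are nonnegative, so $F^\pm$ is convex and nonincreasing. On $[0,\infty)^2$ define
$$
\chi(z,z')=\mathbf 1\big(z'\ge F^+(z)\big)-\mathbf 1\big(z'\ge F^-(z)\big).
$$
This function is supported in $[0,1]^2$, and $\|\chi\|_1\ge cN^{-3}=cr^{-6}$. Its $r(r+1)/2\le N-2$ moments of degree less than $r$ are odd continuous functions of $t$. By the Borsuk--Ulam theorem, we can choose $t$ so that all of them vanish.

\emph{Step 2: one block.} For an integer $b\ge2$, define
$$
B^\pm=\big\{(x,x')\in[0,1]^b\times[0,1]^b:\ b\min_lx'_l\ge F^\pm\big(b\min_lx_l\big)\big\}.
$$
The function $F^\pm$ is the maximum of $0$ and $N$ nonincreasing affine functions. So $B^\pm$ is cut from the cube by $Nb^2$ linear inequalities. It contains $[1/b,1]^{2b}$ and thus has volume at least $1/16$. By (F2) applied to the cube, its one-dimensional marginals have density at most $C$. Hence its covariance is at least $c_0^2I$ for an absolute constant $c_0\le1/4$. Set $\sigma=c_0/S$ and $b=\lceil3/\sigma\rceil\le CS$.

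Under the uniform law on $[0,1]^b$, the variable $b\min_lx_l$ has density at least $1/e$ on $[0,1]$. One of the sets $B^+\setminus B^-$ and $B^-\setminus B^+$ therefore has volume at least $cr^{-6}$.

Next, let $H(z)=\mathbf 1_{[z/b,1]^b}*G_\sigma$. This is the $b$-th tensor power of
$$
\mathbf 1_{[0,1]}*G_\sigma-\int_0^{z/b}G_\sigma(\cdot-v)\,dv,
$$
so it is an entire $L^1$-valued function of $z$. For $|z|\le3$ we have $|z|/b\le\sigma$, and \eqref{eq:complex} gives $\|H(z)\|_1\le(1+5/b)^b\le e^5$. By Cauchy's estimate, $\|H'(z)\|_1\le e^5$ for $|z|\le2$. Define
$$
\Phi(\zeta)=\iint\chi(z,z')\,H'(\zeta z)\otimes H'(\zeta z')\,dz\,dz' .
$$
Disintegrating according to the two minima shows that $\Phi(1)=(\mathbf 1_{B^+}-\mathbf 1_{B^-})*G_\sigma$. By Step~1, $\Phi$ vanishes to order $r$ at the origin, and $\|\Phi(\zeta)\|_1\le e^{10}$ for $|\zeta|\le2$. The Schwarz lemma gives $\|\Phi(1)\|_1\le e^{10}2^{-r}$. After normalization, the noisy laws of the two blocks are within $C2^{-r}$ of each other.

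\emph{Step 3: the product.} Let $k=\lfloor K/(2b)\rfloor$, which is at least $\max\{1,cK/S\}$, and put $P^\pm=(B^\pm)^k$. Choose $r=\lfloor c_2(k/\eps)^{1/6}\rfloor$ for a small absolute constant $c_2$. For $\eps_0$ small we have $r\ge3$ and
$$
\TV(P^+,P^-)\ge1-(1-cr^{-6})^k>2\eps .
$$
The number of facets is at most $kr^2b^2+2K\le K^2/\eps$. The noisy laws are within $CK2^{-r}$ of each other, which completes the proof.
\end{proof}

\end{document}
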